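# Sharp Instrument-Strength Thresholds for Linear Effect Decomposition with an Endogenous Mediator

Claude

*Autonomous unpublished manuscript*

Suppose a randomized binary treatment $D$ affects an outcome $Y$ partly through an endogenous binary mediator $M$, for which a binary instrumental variable (IV) $Z$ is valid given covariates $X$. Kim and Lee (2025) estimate the direct and indirect effects by using $XZ$ to instrument $XM$. We find how strong $Z$ must be for this to work, and how much better any estimator can do. We maintain their identifying assumptions and a correct linear specification, with $X$ and $Y$ bounded. The complier share is at least $a$ at every $X$, and the unknown score $P(Z=1|X)$ lies in $[\varepsilon,1-\varepsilon]$. Their estimator's rank condition is then guaranteed if and only if $a\ge a_1$, whereas, for a fixed number of normalized covariates, a uniformly consistent estimator exists if and only if $a>a_0$. Both thresholds are explicit functions of $\varepsilon$ alone, and they coincide exactly when $\varepsilon\ge(2-\sqrt2)/4$. Below $a_1$, their estimator can have a Cauchy limit, and below $a_0$, so can their instrument-score version of any order. Adding polynomial IV's restores the rank condition for all $a>a_0$, and the least degree that does so is $\{1+o(1)\}\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$.

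## 1 Introduction

Consider a binary treatment $D$, a binary mediator $M$, a binary IV $Z$ for $M$, an outcome $Y$ and covariates $X$. Let $M^{dz}$ and $Y^{dm}$ be the potential mediators and outcomes. Kim and Lee (2025, "KL" below) split the total effect of $D$ into a direct effect and the indirect effect
$$\psi\equiv E\{(Y^{01}-Y^{00})(M^{1Z}-M^{0Z})\}.\tag{1.1}$$
They obtain the total effect with ordinary least squares (OLS), and the direct effect with an instrumental variable estimator (IVE) in which $XZ$ instruments $XM$.

KL leave the rank condition for this IVE implicit. Their Remark 1 warns that making many IV's out of one may cause a weak IV problem, and their Section 3.2 responds by replacing $X$ with powers of the probit index of the instrument score $\zeta_X\equiv P(Z=1|X)$. This raises two questions. When does a strong $Z$ make $XZ$ strong? And when it does not, can another estimator do better?

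Let the IV-complier share be at least $a$ at every $X$, and let $\varepsilon\le\zeta_X\le1-\varepsilon$. With $\varepsilon^*\equiv(2-\sqrt2)/4\simeq0.146$, the answers involve two numbers:
$$a_0\equiv\frac{1-2\varepsilon}{2-2\varepsilon},\qquad a_1\equiv\begin{cases}a_0&\text{if }\varepsilon\ge\varepsilon^*,\\[4pt] \dfrac1{1+4\sqrt{\varepsilon(1-\varepsilon)}}&\text{if }\varepsilon<\varepsilon^*.\end{cases}\tag{1.2}$$
We assume KL's identifying conditions, a randomized $D$, bounded $(X,Y)$, and that the linear equation estimated by the IVE is correct. We then show the following.

First, *the rank condition holds in all such models if and only if $a\ge a_1$*. Above $a_1$, the asymptotic variance has a bound that does not depend on the number of covariates.

Second, for every $a<a_1$, there is a model with all reduced forms exactly linear in which KL's estimator converges to a Cauchy variable. For $a<a_0$, the same can happen to their score estimator of any polynomial order, even with a correct probit.

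Third, with $\zeta_X$ unknown and a fixed number of normalized covariates, the minimax error for $\psi$ from $N$ observations is of order $\min[1,1/\{\sqrt N(a-a_0)_+\}]$. Hence *no estimator has a lower threshold than KL's when $\varepsilon\ge\varepsilon^*$; otherwise the threshold can be lowered from $a_1$ to $a_0$ and no further*.

Fourth, two-stage least squares (2SLS) closes this gap when $Z$ is interacted with polynomials in $X$. The least degree that guarantees its rank condition for all $a>a_0$ is asymptotic to $\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$.

As for the literature, the closest work is Zhao et al. (2026), who extend Ding et al. (2019) from a randomized IV to a conditionally valid one. They characterize when the interacted IVE has a causal interpretation under outcome misspecification, taking the rank condition as given. We take correct specification as given and characterize the rank condition. Caetano and Escanciano (2021) use IV-covariate interactions to identify several marginal effects under a completeness condition, whereas our condition is a numerical bound on compliance. Domínguez and Lobato (2004) showed that finitely many moments can lose the identification present in a conditional moment, and Phillips (1989) derived nonnormal IVE limits under rank failure.

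The source of $a_0$ is Simpson's paradox in the first stage, and its calculation is in the tradition of Cornfield-type conditions; see Ding and VanderWeele (2014). Our minimax lower bound hides the paradox in a rough function of $X$, a device due to Robins and Ritov (1997). The degree result adapts tools of Newman (1964) and Ganelius (1979) from rational approximation. To our knowledge, the rank threshold, its comparison with the minimax threshold, and the degree result are new.

Section 2 sets out the model. Section 3 finds the threshold for KL's estimators, and Section 4 the threshold for arbitrary estimators. Section 5 concludes. The longer proofs are in the appendix. Observations are independent and identically distributed, and statements given $X$ hold almost surely.

## 2 Model and Rank Condition

This section lists the assumptions and then reduces KL's rank condition to a statement about the control group.

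### 2.1 Main Assumptions

Let $X$ be $k\times1$ with first element $1$ and $E(XX')$ nonsingular. Call a subject an IV-complier if $M^{01}>M^{00}$, and a TR$_z$-complier if $M^{1z}>M^{0z}$. Each of the three groups is taken to have positive probability given $X$. KL's assumptions are:

**C(a)** $(D,Z)$ is independent of all potential variables given $X$.

**C(b)** $M^{dz}$ is nondecreasing in $d$ and in $z$.

**C(c)** $P(D=d,M=m,Z=z|X)>0$ for all $d,m,z$.

**C(d), C(e)** Given $X$, the mean of $Y^{01}-Y^{00}$ has the same value $\beta_m(X)$ in the three complier groups.

For $0<a<1$ and $0<\varepsilon<1/2$, we add:

**C(f)** 'Correct specification': $\beta_m(X)=\gamma_m'X$, and
$$Y=\gamma_0'X+\gamma_d'XD+\gamma_m'XM+\gamma_{dz}'XDZ+U,\qquad E(U|D,Z,X)=0.\tag{2.1}$$

**C(g)** 'Design': $D$ is a fair coin independent of $(X,Z)$ and the potential variables, $X$ is bounded, and $0\le Y^{dm}\le1$.

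**C(h)** 'Strength and overlap': $\alpha(X)\equiv E(M^{01}-M^{00}|X)\ge a$ and $\varepsilon\le\zeta_X\le1-\varepsilon$.

Equation (2.1) is KL's equation (3.2). Let $\mathcal P(a,\varepsilon)$ be the set of distributions, of any dimension $k$, that satisfy C(a) to C(h). Under these assumptions,
$$\psi=\gamma_m'\delta,\qquad\delta\equiv E\{X(M^{1Z}-M^{0Z})\}.$$
We state the results for $\psi$. They carry over to the direct effect, because randomization makes the total effect $\sqrt N$-estimable.

Define $\eta\equiv1-2\varepsilon$ and $\sigma\equiv\sqrt{1-\eta^2}$. Then $\varepsilon\ge\varepsilon^*$ is equivalent to $\eta\le\sigma$, and (1.2) becomes
$$a_0=\frac{\eta}{1+\eta},\qquad a_1=\frac1{1+2\sigma}\ \text{ if }\eta>\sigma.$$
When $\eta>\sigma$, we have $2\sigma\eta<1$ and thus $a_1>a_0$.

### 2.2 Estimators and the Control Group

Let $Q_1\equiv(X',X'D,X'Z,X'DZ)'$. KL's total effect estimator is $\bar X'\hat\beta_d+\overline{XZ}'\hat\beta_{dz}$, where $\hat\beta_d$ and $\hat\beta_{dz}$ are the slopes of $XD$ and $XDZ$ in the OLS of $Y$ on $Q_1$. Their direct effect estimator is $\bar X'\hat\gamma_d+\overline{XZ}'\hat\gamma_{dz}$, from the IVE for (2.1) with IV's $Q_1$. The difference $\hat\psi$ estimates $\psi$. Their score estimator, which we denote $\hat\psi_J$, replaces $X$ with the powers $0,\dots,J$ of the fitted probit index of $Z$ on $X$.

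The IVE residual is orthogonal to $Q_1$ in the sample. Regressing each term of the fitted version of (2.1) on $Q_1$ therefore gives
$$\hat\psi=\hat\gamma_m'\hat\delta,\tag{2.2}$$
where $\hat\delta$ is the total effect estimator applied to the elements of $XM$.

For any bounded outcome $O$, the total effect estimator is the regression-adjusted mean difference of Lin (2013). Its influence function is $2(2D-1)(O-O_D)+O_1-O_0-E(O_1-O_0)$, where $O_d$ is the linear projection of $O$ on $(X,XZ)$ in group $D=d$. Hence $\hat\delta$ is $\sqrt N$-consistent for $\delta$. Since $|\gamma_m'XM|\le1$, the influence function of $\gamma_m'\hat\delta$ has standard deviation at most $4$.

Write $E_0$ for $E(\cdot|D=0)$, and define
$$S\equiv2Z-1,\quad\tilde M\equiv2M-1,\quad H\equiv(X',X'S)',\quad W\equiv(X',X'\tilde M)',\quad G\equiv E_0(HW').$$
In the control group, $Y=\theta'W+U$, where $\theta$ stacks $\theta_1\equiv\gamma_0+\gamma_m/2$ and $\theta_2\equiv\gamma_m/2$. The regressors $(XD,XDZ)$ absorb all moment equations of the treated group. So $\hat\gamma_m=2\hat\theta_2$, where $\hat\theta$ is the control-group IVE of $Y$ on $W$ with IV's $H$.

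The *rank condition* is thus that $G$ is nonsingular. It fails exactly when there are linear functions $f$ and $g$ of $X$, not both zero, such that
$$E_0\{(f+g\tilde M)H\}=0.\tag{2.3}$$
Dropping the argument $X$ from $\mu$, $\alpha$ and $v$, we can write
$$E_0(\tilde M|Z,X)=\mu+\alpha S,\quad E(S|X)=v,\qquad\text{where}\quad|\mu|<1-\alpha,\quad|v|\le\eta.\tag{2.4}$$
The two inequalities follow from C(c) and C(h).

## 3 Threshold for the Interacted IVE

This section shows that $a\ge a_1$ guarantees the rank condition, and then describes what can happen below $a_1$.

### 3.1 Above the Threshold

**THEOREM 1.** *(i) The rank condition holds for every distribution in $\mathcal P(a,\varepsilon)$ if and only if $a\ge a_1$.*

*(ii) If $a>a_1$, then under each distribution in $\mathcal P(a,\varepsilon)$, $\sqrt N(\hat\psi-\psi)$ is asymptotically normal with mean zero and variance at most $C_\varepsilon/(a-a_1)^2$, where $C_\varepsilon$ depends only on $\varepsilon$.*

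**Proof**: The 'only if' part follows from Theorem 2 below. Suppose $a\ge a_1$, and set $r\equiv\max(1,\sigma/\eta)$ and $h\equiv a_1r^2$. We pair $f+g\tilde M$ with the IV $f+hgS$. By (2.4),
$$E_0\{(f+g\tilde M)(f+hgS)|X\}=f^2+\{\mu+v(\alpha+h)\}fg+h(\alpha+v\mu)g^2.\tag{3.1}$$
The matrix of this quadratic form has trace at most $1+h$. Four times its determinant is $A^2-B^2$, where
$$A\equiv2\sqrt{\alpha h(1-v^2)}\ge2\sigma a_1,\qquad B\equiv|\mu-v(h-\alpha)|.$$
Again by (2.4),
$$A-B>\Gamma(\alpha)\equiv2\sigma\sqrt{\alpha h}-(1-\alpha)-\eta|h-\alpha|.$$
Now $\Gamma(a_1)=a_1\{1+2\sigma r-\eta(r^2-1)\}-1=0$, because the term in braces is $1+1/\eta$ if $\eta\le\sigma$ and $1+2\sigma$ otherwise. Also, $\Gamma$ increases with slope at least $1-\eta=2\varepsilon$. The determinant therefore exceeds $\varepsilon\sigma a_1(a-a_1)$, and the smallest eigenvalue of (3.1) strictly exceeds
$$\lambda\equiv\varepsilon\sigma a_1(a-a_1)/(1+h)\ge0.$$
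If (2.3) holds, the mean of (3.1) is zero, which forces $f=g=0$. This proves (i).

For (ii), the influence function of $\delta'\hat\gamma_m$ is $2(1-D)U\ell'H$, where $\ell'G=(0',2\delta')$. Write $\ell'H=f+hgS$ with $f=b_1'X$ and $g=b_2'X$. Then
$$\lambda E(f^2+g^2)\le E_0\{\ell'H(f+g\tilde M)\}=2\delta'b_2\le2\{E(g^2)\}^{1/2}.$$
So $\ell'H$ has $L^2$ norm at most $2(1+h)/\lambda$. Given $X$, the variable $Y-\beta_m(X)M$ lies in an interval of length at most $2$, so $|U|\le2$. By (2.2), $\hat\psi$ is asymptotically linear, and its influence function has standard deviation at most $8(1+h)/\lambda+4$. $\blacksquare$

**Remark 1.** The proof of the rank condition uses neither $Y$ nor the treated group. With $M$ read as an endogenous treatment, (i) also gives the sharp threshold for the interacted IVE of Zhao et al. (2026), when $0<P(M=1|Z,X)<1$.

### 3.2 Below the Threshold

**THEOREM 2.** *(i) If $a<a_1$, some distribution in $\mathcal P(a,\varepsilon)$ with $k\le6$ violates the rank condition, and under it $\hat\psi$ converges in distribution to a nondegenerate Cauchy variable. In this distribution, $Y$ is binary, $\alpha(X)=a$, $\beta_m(X)=1/4$, $\zeta_X$ is both linear and probit in $X$, and $E(M|D,Z,X)$ and $E(Y|D,Z,X)$ are linear in $Q_1$.*

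*(ii) If $a<a_0$, then for every $J\ge1$ there is a distribution in $\mathcal P(a,\varepsilon)$ under which $\hat\psi_J$ converges in distribution to a nondegenerate Cauchy variable. In this distribution, $Y$ is binary, there is one nonconstant covariate, and the probit and the order-$J$ specifications are all correct.*

**Remark 2.** To see where $a_0$ comes from, take a fair sign $V$, and let $v=\eta V$, $\alpha=a$ and $\mu=-bV$. The first stage that ignores $V$ is $a-b\eta$. Since $b$ can be any positive number below $1-a$, this can vanish exactly when $a<a_0$. When $\varepsilon<\varepsilon^*$, interactions permit a second kind of failure. For small $\varepsilon$, it occurs even when $\alpha(X)>1/2$ everywhere, so that no reweighting of $X$ could reverse the first stage.

**Remark 3.** Exact singularity is a worst case, although $G$ is nearly singular in nearby designs. The example in (ii) has only one covariate, so the failure there has nothing to do with the dimension of $X$.

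Table 1 evaluates (1.2). As overlap worsens, $a_1$ tends to $1$ while $a_0$ stays below $1/2$.

**Table 1. Complier-Share Thresholds**

| $\varepsilon$ | 0.40 | 0.25 | 0.15 | 0.10 | 0.05 | 0.01 | $\to0$ |
|---|---|---|---|---|---|---|---|
| $a_1$ (interacted IVE) | .167 | .333 | .412 | .455 | .534 | .715 | 1 |
| $a_0$ (any estimator) | .167 | .333 | .412 | .444 | .474 | .495 | .5 |

## 4 Threshold for Any Estimator

This section shows that $a_0$ is the limit for all estimators, and then finds the polynomial degree that 2SLS needs to reach it.

### 4.1 Minimax Error

Fix $k\ge2$ and $0<\kappa\le1/3$. Let $\mathcal P_{k,\kappa}(a,\varepsilon)$ consist of the members of $\mathcal P(a,\varepsilon)$ with $X\in[-1,1]^k$ and all eigenvalues of $E(XX')$ at least $\kappa$. Let $x_+\equiv\max(x,0)$ and $1/0\equiv\infty$.

**THEOREM 3.** *There are constants $0<c<C$, depending only on $(\varepsilon,k,\kappa)$, such that for all $N\ge1$ and $0<a<1$,*
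$$c\,r_N\le\inf_{\tilde\psi}\ \sup_{\mathcal P_{k,\kappa}(a,\varepsilon)}E|\tilde\psi-\psi|\le C\,r_N,\qquad r_N\equiv\min\Big\{1,\frac1{\sqrt N(a-a_0)_+}\Big\}.$$
*The infimum is over all estimators. The lower bound holds even when $Y$ is binary and $\beta_m(X)$ is known to be constant.*

Thus the effective strength of the IV is $a-a_0$. For $a\le a_0$, no estimator is uniformly consistent, although $\psi$ is identified under each distribution.

**Remark 4.** The lower bound needs $\zeta_X$ to be unknown and unrestricted apart from its range. If $\zeta_X$ is known, the IV's $X$ and $X(Z-\zeta_X)$ satisfy the rank condition for every $a>0$, because
$$E_0\{(f+g\tilde M)g(S-v)\}=E\{g^2\alpha(1-v^2)\}.$$
This is the instrument-residual idea; see Lee (2021). Together with Theorem 2(ii), it shows that residualizing $Z$ with the correct score gives a guarantee that controlling for powers of its index does not.

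### 4.2 Polynomial IV's

Consider the control-group 2SLS of $Y$ on $W$ whose IV's are the monomials in $X$ of degree at most $L$ and their products with $Z$, with redundant IV's dropped. Its rank condition, RC($L$), is that no nonzero pair of linear functions $(f,g)$ makes $f+g\tilde M$ orthogonal to all these IV's. Under RC($L$), using this 2SLS in (2.2) gives a $\sqrt N$-consistent and asymptotically normal estimator. KL's estimator has $L=1$.

Let $L(\varepsilon)$ be the least $L\ge1$ such that RC($L$) holds throughout $\mathcal P(a,\varepsilon)$ for every $a>a_0$.

**THEOREM 4.** *(i) $L(\varepsilon)$ is finite, and it equals $1$ if and only if $\varepsilon\ge\varepsilon^*$.*

*(ii) If $\varepsilon<1/6$ and $L<\pi^{-2}\ln^2\{1/(6\varepsilon)\}$, then RC($L$) fails for some distribution in $\mathcal P(1/2,\varepsilon)$ with one nonconstant covariate.*

*(iii) As $\varepsilon\to0$,*
$$L(\varepsilon)=\{1+o(1)\}\,\frac{\ln^2(1/\varepsilon)}{\pi^2}.$$

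**Remark 5.** In other words, degree $L$ reaches the optimal threshold down to $\varepsilon=\exp[-\{\pi+o(1)\}\sqrt L]$. The same exponent governs best rational approximation of $|x|$ (Stahl 1993). The link is that the IV's for $Z=1$ and $Z=0$ are two polynomials, whose ratio must pass from very large to very small over a short interval.

## 5 Conclusions

We studied KL's effect decomposition with a randomized treatment, bounded variables and a correctly specified linear equation. Whether its rank condition is guaranteed depends only on the complier share and the range of the instrument score. If the unknown score is confined to $[\varepsilon,1-\varepsilon]$ with $\varepsilon\ge\varepsilon^*$, the simple interacted IVE already has the lowest possible threshold. With poorer overlap, it requires more compliers than necessary. Polynomial IV's then close the gap, and the degree needed is asymptotic to $\pi^{-2}\ln^2(1/\varepsilon)$. Going below $a_0$ takes further information, such as knowledge of the score.

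## APPENDIX

### A Common Construction

Let $X$ have finite support. Take $(\mu,\alpha,v)$ satisfying (2.4) with $\alpha\ge a$, and set $p_z\equiv\{1+\mu+(2z-1)\alpha\}/2$. Choose $\Delta(X)>0$ with $p_1+\Delta<1$. With $\nu$ and $\nu'$ independent uniform variables on $[0,1]$, independent of $(D,Z,X)$, let
$$M^{dz}=1[\nu\le p_z+d\Delta],\qquad Y^{dm}=1[4\nu'\le1+m+\nu].\tag{A.1}$$
Then $E(Y^{01}-Y^{00}|\nu,X)=1/4$, and
$$E(M|D,Z,X)=p_Z+D\Delta,\qquad E(Y|D,Z,X)=3/8+(p_Z+D\Delta)/4.$$
Hence C(a) to C(h) hold with $U=Y-3/8-M/4$, and $\delta=E(X\Delta)$.

**LEMMA 1.** *Under (A.1), suppose the solutions of (2.3) are the multiples of one pair $(f,g)$. If $(f,g)\ne(0,0)$ at every support point and $E(g\Delta)\ne0$, then $\hat\psi$ has a nondegenerate Cauchy limit.*

**Proof**: Write $f+g\tilde M=W'b$. Since $G$ has rank $2k-1$, its adjugate is $b\ell'$ for some $\ell\ne0$ with $\ell'G=0$. Let $\hat E$ denote the average over the $n$ controls, and let $\hat G\equiv\hat E(HW')$. Expanding the determinant,
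$$\sqrt n\det\hat G=\sqrt n\,\hat E(\ell'H\,W'b)+o_p(1).$$
Therefore
$$\hat\theta-\theta=\frac{\operatorname{adj}(\hat G)\sqrt n\,\hat E(HU)}{\sqrt n\det\hat G}\to^d b\,\frac{\xi_1}{\xi_2},$$
where $(\xi_1,\xi_2)$ is centered normal with the covariance matrix of $\ell'H\cdot(U,W'b)$.

This covariance matrix is nonsingular. Indeed, $\ell'H\neq0$ with positive probability, and any nontrivial combination $c_1U+c_2W'b$ has a positive second moment given $(Z,X)$. If $c_1\ne0$, the latter holds because $Y$ is nondegenerate given $(M,Z,X)$. If $c_1=0$, it holds because $\tilde M$ takes both signs and $(f,g)\ne(0,0)$.

By (2.2), $\hat\psi\to^d\psi+2E(g\Delta)\xi_1/\xi_2$, which is Cauchy with a positive scale. $\blacksquare$

### Proof of Theorem 2(i)

Let $R$ be a fair sign independent of the other signs below. Use (A.1) with $\alpha=a$, $v=\eta V_1$ for a fair sign $V_1$, and $\Delta=c(2+R)$ for a small $c>0$. The score takes two values determined by $V_1$, so it is both linear and probit. In both cases below, $\mu$ and $\Delta$ are linear in $X$, which makes the reduced forms linear.

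*Case $\eta\le\sigma$.* Let $X=(1,V_1,R)'$ and $\mu=-aV_1/\eta$. Then $|\mu|<1-a$ because $a<a_1=a_0$.

The matrix $G$ splits into a block for the terms without $R$ and a block for the terms with $R$. The first block is saturated in $V_1$. There, (2.3) gives $f+g(\mu\pm a)=0$ pointwise, so $f=g=0$. The second block is the cross-moment matrix of $(1,S)$ and $(1,\tilde M)$, which is $\operatorname{diag}(1,0)$. So the solutions of (2.3) are the multiples of $(0,R)$.

*Case $\eta>\sigma$.* Let $V_1,V_2$ be fair signs with $E(V_1V_2)=-\sigma/\eta$. Define
$$T\equiv\eta V_1+\sigma V_2,\qquad X=(1,V_1,V_2,V_1V_2,R,RT)',\qquad\mu=2\sigma aV_2.$$
Then $|\mu|<1-a$ because $a<a_1$. The block without $R$ is again saturated, and thus nonsingular.

Let $q\equiv E_0(\tilde M|Z,X)=a(2\sigma V_2+S)$. The block with $R$ is the cross-moment matrix of $(1,T,S,ST)$ and $(1,T,q,qT)$. The law of $(V_1,V_2,S)$ is unchanged when all three signs are reversed. So this block splits further into $(T,S)$ against $(T,q)$, and $(1,ST)$ against $(1,qT)$.

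Let $\tau\equiv\eta^2-\sigma^2=1-2\sigma^2>0$. Using $E(S|X)=\eta V_1$ and $T^2=1+2\eta\sigma V_1V_2$, we find
$$E(TV_2)=0,\quad E(T^2)=E(ST)=\tau,\quad E(SV_2)=-\sigma,\quad E(SV_2T^2)=\sigma\tau.$$
Both rows of the first sub-block equal $(\tau,a\tau)$. The second sub-block has determinant
$$E(ST^2q)-E(ST)E(qT)=a(2\sigma^2\tau+\tau-\tau^2)=4a\sigma^2\tau>0.$$
So the solutions of (2.3) are the multiples of $(-aRT,R)$.

In both cases, $g=R\ne0$ and $E(g\Delta)=c$, so Lemma 1 applies. $\blacksquare$

### Proof of Theorem 2(ii)

Let $\Phi$ be the standard normal distribution function and $t_0\equiv\Phi^{-1}(1-\varepsilon)$. Let $T$ take $J+2$ values $-t_0=t_1<\dots<t_{J+2}=t_0$, with probabilities chosen below. Set $X=(1,T)'$, $\zeta_X=\Phi(T)$ and $\zeta_j\equiv\Phi(t_j)$. Since $a<a_0$, we can choose $B$ with $1/\eta<B<(1-a)/a$. Let $\alpha=a$ and $\mu=-aBT/t_0$, so that (2.4) holds.

The fitted probit slope is nonzero with probability tending to one. On that event, $\hat\psi_J$ equals $\hat\psi$ computed with the covariates $(1,T,\dots,T^J)'$. We apply Lemma 1 to these covariates.

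Let $\mathcal V$ be the polynomials of degree at most $J$, and let $\Pi_z$ be the orthogonal projection on $\mathcal V$ under the law of $T$ given $Z=z$. With $q_z\equiv\mu+(2z-1)a$, (2.3) says that $f+\Pi_z(q_zg)=0$ for $z=0,1$. Equivalently, $f=-\Pi_0(q_0g)$ and
$$Kg=(2t_0/B)\,g,\qquad Kg\equiv\Pi_1(Tg)-\Pi_0(Tg).$$
The operator $K$ vanishes on polynomials of degree below $J$, so its rank is at most one. The solution space is therefore one-dimensional if $\operatorname{tr}K=2t_0/B$.

Let $c_j\equiv1/\prod_{i\ne j}(t_j-t_i)$. Since $\sum_jc_jp(t_j)=0$ for all $p\in\mathcal V$, the orthogonal complement of $\mathcal V$ given $Z=z$ is spanned by
$$n_z(t_j)\equiv c_j/P(T=t_j,Z=z).$$
So the trace of $g\mapsto\Pi_z(Tg)$ on $\mathcal V$ is $\sum_jt_j-E(Tn_z^2|Z=z)/E(n_z^2|Z=z)$. For a positive probability vector $\omega$, take $P(T=t_j)$ proportional to $c_j^2/\{\omega_j\zeta_j(1-\zeta_j)\}$. Then
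$$\operatorname{tr}K=\frac{\sum_jt_j\omega_j\zeta_j}{\sum_j\omega_j\zeta_j}-\frac{\sum_jt_j\omega_j(1-\zeta_j)}{\sum_j\omega_j(1-\zeta_j)}.$$
This tends to $0$ as $\omega$ approaches a point mass. It tends to $2t_0\eta>2t_0/B$ as $\omega$ approaches equal masses on the two endpoints. By continuity, some positive $\omega$ gives $\operatorname{tr}K=2t_0/B$.

For the resulting pair $(f,g)$, each $f+q_zg$ is a multiple of $n_z$, which has no zeros. These two functions differ by $2ag\not\equiv0$, so at least one multiple is nonzero. Hence $(f,g)\ne(0,0)$ at every support point.

Finally, take $\Delta=c(1+c'g)$, with $c,c'>0$ small and $E(g)+c'E(g^2)\ne0$. Both $\mu$ and $\Delta$ belong to $\mathcal V$, so the order-$J$ specifications are correct, and Lemma 1 applies. $\blacksquare$

### Proof of Theorem 3: Upper Bound

The estimator $0$ has error at most $1$, so let $a>a_0$. We use half-space IV's, in the spirit of Domínguez and Lobato (2004) and Escanciano (2006):
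$$\mathcal H\equiv\{\operatorname{sgn}(b'X),\ S\operatorname{sgn}(b'X):\ b\in\mathbb R^k\}.$$
We first show that, for all linear $f$ and $g$,
$$\sup_{\phi\in\mathcal H}|E_0\{(f+g\tilde M)\phi\}|\ge\varepsilon\eta(a-a_0)E(|f|+|g|).\tag{A.2}$$

Let $h\equiv(1-\eta)/\eta$, and define
$$x\equiv\frac1{2h}\int_{-h}^h\operatorname{sgn}(f+ug)\,du,\qquad I\equiv E_0[(f+g\tilde M)\{x+S\operatorname{sgn}(g)\}|X].$$
The left side of (A.2) is at least $E(I)/2$. Where $g=0$, we have $I=|f|$. Multiplying $(f,g)$ by a nonzero number multiplies $I$ by its absolute value, so it remains to consider $g=1$.

In that case $x$ is $f/h$ truncated to $[-1,1]$, and $f=hx+x(|f|-h)_+$. By (2.4),
$$I=(f+\mu)(x+v)+\alpha(1+xv)\ge F+2\varepsilon\{a-a_0+(|f|-h)_+\},$$
where $F\equiv hx(x+v)-(1-a_0)|x+v|+a_0(1+xv)$. Observe that
$$\eta(1+\eta)F=\sigma^2x^2+xv+\eta^2-\eta|x+v|.$$
This is concave in $v$ and unchanged by $(x,v)\mapsto(-x,-v)$, so it suffices to check its sign at $v=\eta$. There it equals $\sigma^2x^2$ if $x\ge-\eta$, and $(x+\eta)^2+\eta^2(1-x^2)$ otherwise. Thus $F\ge0$.

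For general $(f,g)$, using $1+h=1/\eta$, we obtain
$$I\ge2\varepsilon\{(a-a_0)|g|+(|f|-h|g|)_+\}\ge2\varepsilon\eta(a-a_0)(|f|+|g|),$$
which proves (A.2).

Since $|\theta_2'X|\le1/2$ and $|\theta_1'X|\le3/2$, the vector $\theta$ lies in the ball $\Theta\equiv\{t:\|t\|^2\le3/\kappa\}$. Let $\check\theta$ minimize over $t\in\Theta$ the criterion
$$\sup_{\phi\in\mathcal H}\Big|\frac2N\sum_i(1-D_i)(Y_i-t'W_i)\phi(X_i,Z_i)\Big|.$$
Let $e_N$ be the supremum, over $t\in\Theta$ and $\phi\in\mathcal H$, of the absolute difference between this average and its expectation.

For a uniformly bounded VC-subgraph class, the expected supremum of such differences is at most $C/\sqrt N$, with $C$ depending only on the bound and the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Applying this to $\mathcal H$ multiplied by $(1-D)Y$, and by each element of $(1-D)W$, gives $E(e_N)\le C/\sqrt N$.

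The population criterion is zero at $\theta$, so it is at most $2e_N$ at $\check\theta$. Also, $E|b'X|\ge\kappa\|b\|/\sqrt k$ for every $b$. Thus (A.2) gives
$$E\|\check\theta-\theta\|\le C/\{\sqrt N(a-a_0)\}.$$
The average $\check\delta\equiv2N^{-1}\sum_i(2D_i-1)X_iM_i$ is bounded, and $E\|\check\delta-\delta\|\le C/\sqrt N$. Hence $2\check\theta_2'\check\delta$ attains the upper bound. $\blacksquare$

### Proof of Theorem 3: Lower Bound

The classes grow as $a$ decreases, so we may assume $a\ge a_0$. We first build two models that are hard to distinguish when a fair sign $V$ is unobserved. We then hide $V$ in $X$.

*Step 1: the models.* Suppose first that $a\le1/2$. Since $a-(1-a)\eta=(1+\eta)(a-a_0)$, we can choose $b\in(0,1-a)$ such that
$$0<\lambda\equiv a-b\eta\le\min\{1/2,\ 2(a-a_0)+N^{-1/2}\}.$$
Set $v=\eta V$, $\alpha=a$ and $\mu=-bV$. With $p_z,\nu,\nu'$ as in (A.1) and an independent fair coin $B$, let
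$$M^{0z}=1[\nu\le p_z],\qquad M^{1z}=\max(M^{0z},B).$$
Let $M^*$ be $2M^{0z}-1$ evaluated at $z=(1+V)/2$, and define
$$\chi\equiv K\{M^*-(a-b)V\},\qquad K^{-1}\equiv(1-\varepsilon)\{1-(a-b)^2\}+\varepsilon\{(1-a)^2-b^2\}.$$
Then $E(\chi|V)=0$ and $|\chi|\le2K$. Since $|a-b|\le\max(1/2,1-2a_0)$, $K$ is bounded by a function of $\varepsilon$. For $0\le\beta\le1/(1+2K)$, let
$$Y^{0m}=1[2\nu'\le1+\beta(2m-1-\chi)],\qquad Y^{1m}=(1-B)Y^{0m}+B\cdot1[2\nu'\le1].$$
The mean of $Y^{01}-Y^{00}$ given $(V,\nu,B)$ is $\beta$, and $E(Y-\beta M|D,Z,V)$ depends only on $D$. So C(a) to C(h) hold given $V$, with constant coefficients in (2.1).

*Step 2: distance with $V$ unobserved.* We have $P(V=S|S)=1-\varepsilon$. In the control group, the covariance of $M^*$ and $\tilde M$ given $(V,S)$ is $1-(a-b)^2$ if $V=S$. If $V=-S$, it is $4p_0(1-p_1)=(1-a)^2-b^2$. Therefore
$$E_0(\tilde M|S)=\lambda S,\qquad E_0(\chi|S)=0,\qquad E_0(\chi\tilde M|S)=1.$$
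For $s=\pm1$, use $1[\tilde M=s]=(1+s\tilde M)/2$ to get
$$E_0\{(\tilde M-\chi)1[\tilde M=s]\,|S\}=\lambda S/2,\qquad P(\tilde M=s|S,D=0)\ge1/4.$$
Thus $|P(Y=1|D=0,Z,M)-1/2|\le\beta\lambda$.

The law of $(D,Z,M)$ is free of $\beta$. The treated-group law arises from the control-group law by a randomization that is also free of $\beta$. Hence the Kullback–Leibler divergence of the law of $(D,Z,M,Y)$ at $\beta$ from its law at $0$ is at most $4\beta^2\lambda^2$.

If $a>1/2$, take instead $b=(1-a)/2$ and $K=0$. The conditional probability of $Y=1$ is then within $\beta/2$ of $1/2$, so the same divergence bound holds with $\lambda$ redefined as $1/2$. In both cases, $\lambda\le C(a-a_0)+N^{-1/2}$. Choose
$$\beta=\min\{1/(1+2K),\ 1/(4\sqrt N\lambda)\}\ge c\,r_N.$$
By Pinsker's inequality, the laws of $N$ observations at $\beta$ and at $0$ are within total variation distance $1/\sqrt8$.

*Step 3: hiding $V$.* Let $X_2,\dots,X_k$ be independent and uniform on $[-1,1]$. Divide the range of $X_2$ into $n$ equal bins. For $\omega\in\{-1,1\}^n$, set $V=\omega_j$ on bin $j$. Each $\omega$ gives a member of $\mathcal P_{k,\kappa}(a,\varepsilon)$, with
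$$\psi=(\beta/4)\{1-(a\eta-b)E(V)\}.$$
Since $|a\eta-b|\le\max(\eta,1-a_0)<1$, we have $\psi\ge c_\varepsilon\beta$ for all $\omega$, where $c_\varepsilon>0$. When $\beta$ is replaced with $0$, $\psi=0$.

Draw $\omega$ uniformly. With probability at least $1-N^2/n$, the observations fall in distinct bins. Given such covariate values, the $V_i$ are independent fair signs, as in Step 2. So the two mixture laws are within total variation distance $1/\sqrt8+N^2/n$, which is at most $1/2$ for large $n$.

The test that rejects $\psi=0$ when $\tilde\psi>c_\varepsilon\beta/2$ therefore errs with probability at least $1/4$ under one of the mixtures. The maximal error of $\tilde\psi$ is thus at least $c_\varepsilon\beta/8$. $\blacksquare$

### Proof of Theorem 4(ii)

Both bounds on $L(\varepsilon)$ use the integral behind Newman's (1964) inequality:
$$\varphi(t)\equiv\ln\Big|\frac{e^t+1}{e^t-1}\Big|\ge0,\qquad\int_{-\infty}^\infty\varphi(t)\,dt=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2.\tag{A.3}$$

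Write $q_z\equiv\mu+(2z-1)\alpha$. For $0<u\le1/2$ and $c\in\{1/2,3/2\}$, consider the types
$$(T,\zeta,q_0,q_1)=(u,\ 1-\varepsilon,\ cu-1,\ cu)\quad\text{and}\quad(-u,\ \varepsilon,\ -cu,\ 1-cu).$$
All of them satisfy (2.4) with $\alpha=1/2$. Attach to each type the vector
$$\big(\zeta(q_1-T)T^j,\ (1-\zeta)(T-q_0)T^j\big)_{j=0,\dots,L}\in\mathbb R^{2L+2}.$$
We claim that $0$ is interior to the convex hull of these vectors.

If not, separation gives polynomials $A$ and $B$ of degree at most $L$, not both zero, such that for all types
$$\zeta(q_1-T)A(T)+(1-\zeta)(T-q_0)B(T)\ge0.$$
At $T=u$, this reads $\pm(1-\varepsilon)(u/2)A(u)+\varepsilon(1\mp u/2)B(u)\ge0$. Adding the two inequalities gives $B(u)\ge0$. Using $\varepsilon<1/6$, and treating $T=-u$ in the same way,
$$|A(u)|\le(3\varepsilon/u)B(u),\qquad|B(-u)|\le(3\varepsilon/u)A(-u).$$
In particular, neither polynomial is zero. Thus $p(u)\equiv A(u)B(-u)$ is a nonzero polynomial of degree at most $2L$, and $|p(u)|\le(3\varepsilon/u)^2|p(-u)|$. Hence
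$$\int_{3\varepsilon}^{1/2}\ln\Big|\frac{p(-u)}{p(u)}\Big|\frac{du}u\ge\ln^2\frac1{6\varepsilon}.$$
Each complex root $\xi$ of $p$ contributes at most $\pi^2/2$ to this integral. This follows from (A.3) and $|u+\xi|/|u-\xi|\le(u+|\xi|)/\big|u-|\xi|\big|$. So $\pi^2L\ge\ln^2\{1/(6\varepsilon)\}$, a contradiction, and the claim holds.

It follows that $0$ is interior to the convex hull of finitely many of the vectors. This property survives small changes in their $u$ values, so we can make their $T$ values distinct. Convex weights representing $0$ then define a law for $T$, with $(\zeta,q_0,q_1)$ a function of $T$. This law is nondegenerate, since no single vector is zero.

With $X=(1,T)'$, we have $E_0\{(\tilde M-T)T^j1[Z=z]\}=0$ for $j\le L$ and $z=0,1$. Thus RC($L$) fails, and (A.1) completes the model. $\blacksquare$

### Proof of Theorem 4(i) and (iii)

Theorem 1 shows that $L(\varepsilon)=1$ exactly when $\varepsilon\ge\varepsilon^*$. Since $a_0<1/2$, part (ii) gives the lower bound in (iii). It remains to bound $L(\varepsilon)$ from above when $\varepsilon<\varepsilon^*$. In this case $\rho\equiv(1-\varepsilon)/\varepsilon>3$. The next lemma uses root-exponentially spaced zeros, as in Ganelius (1979).

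**LEMMA 2.** *Fix $2<\vartheta<\pi\sqrt2$. There is a constant $c_\vartheta$ such that, for every $\rho>3$, some real polynomial $\Omega$ of degree at most $(\ln\rho+c_\vartheta)^2/\vartheta^2+c_\vartheta$ is positive on $[0,\infty)$ and satisfies*
$$\{1+(\rho-3)u\}\,\Omega(-u)^2\le\Omega(u)^2\qquad\text{for }|u|\le1.\tag{A.4}$$

**Proof**: By (A.3), choose $w>0$ with $(2/\vartheta^2)\int_{-w}^w\min\{\varphi(t),w\}\,dt>1/2$. As $t\to\infty$, the points $\vartheta\sqrt j$ within distance $w$ of $t$ have spacings $\{1+o(1)\}\vartheta^2/(2t)$, uniformly. Convergence of Riemann sums then gives
$$\liminf_{t\to\infty}\ \frac1t\sum_{j:\,|\vartheta\sqrt j-t|\le w}\varphi(t-\vartheta\sqrt j)>\frac12.$$
Put $s_j\equiv\exp(\vartheta\sqrt j)$ for $j\ge1$, so that $|s_j-x|/(s_j+x)=\exp\{-\varphi(\ln x-\vartheta\sqrt j)\}$. There is therefore an integer $x_0\ge1$, depending only on $\vartheta$, such that
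$$\prod_{j:\,\vartheta\sqrt j\le\ln x+w}\Big(\frac{s_j-x}{s_j+x}\Big)^2\le\frac1{1+6x}\qquad\text{for }x\ge x_0.\tag{A.5}$$

Let $n\equiv\lceil(\ln\rho+w)^2/\vartheta^2\rceil$. Let $s$ run through $s_1,\dots,s_n$ and $x_0$ copies of $x_0$. Define
$$r(x)\equiv\prod_s\frac{s-x}{s+x},\qquad\Lambda\equiv\sum_s\frac4s.$$
Then $4\le\Lambda\le6$, because $\sum_{j\ge1}e^{-2\sqrt j}\le1/2$.

For $x\ge0$, every factor of $r(x)$ has absolute value at most $1$, and at most $e^{-2x/s}$ if $x\le s$. So $r(x)^2\le e^{-\Lambda x}$ on $[0,1]$, and $r(x)^2\le e^{-4x}\le1/(1+6x)$ on $[1,x_0]$. Together with (A.5), this gives
$$r(x)^2\le1/(1+\Lambda x)\qquad\text{for }0\le x\le\rho.$$
Each squared factor also lies in $[0,1]$ and is at least $1-4x/s$. Hence $r(x)^2\ge1-\Lambda x$ for $x\ge0$.

Take $\Omega(u)\equiv\prod_s\{s+(\rho-3)u/\Lambda\}$, which has degree $n+x_0$. At $x=(\rho-3)|u|/\Lambda$, the upper bound on $r(x)^2$ gives (A.4) for $u\ge0$, and the lower bound gives it for $u<0$. $\blacksquare$

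Now define $A(u)\equiv(1-u)\Omega(-u)^2$ and $B(u)\equiv(1+u)\Omega(u)^2$. Both have the odd degree $L=2\deg\Omega+1$. Take any distribution in $\mathcal P(a,\varepsilon)$ with $a>a_0$. Since $2a_0=1-1/\rho$, the point $(q_0,q_1)$ is interior to the triangle with vertices $(-1,-1/\rho)$, $(1/\rho,1)$ and $(-1,1)$. We show that
$$F(u)\equiv\zeta_X(q_1-u)A(u)+(1-\zeta_X)(u-q_0)B(u)>0\qquad\text{for all real }u.$$

For $|u|\ge1$, both terms are nonnegative and one is positive. For $|u|<1$, $F$ is affine in $(q_0,q_1)$ and positive at the vertex $(-1,1)$. So it suffices to show $F\ge0$ at the other two vertices.

At $(-1,-1/\rho)$,
$$\frac{F(u)}{1-\zeta_X}=(1+u)^2\Omega(u)^2-\frac{\zeta_X}{\rho(1-\zeta_X)}(1+\rho u)(1-u)\Omega(-u)^2.$$
This is clearly nonnegative if $1+\rho u\le0$. Otherwise, nonnegativity follows from $\zeta_X/(1-\zeta_X)\le\rho$, (A.4), and
$$(1+u)^2\{1+(\rho-3)u\}-(1+\rho u)(1-u)=(3\rho-5)u^2+(\rho-3)u^3\ge0.$$
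The vertex $(1/\rho,1)$ follows by replacing $(u,\zeta_X)$ with $(-u,1-\zeta_X)$.

Given linear $f$ and $g$, let $w_1\equiv g^LA(-f/g)$ and $w_0\equiv-g^LB(-f/g)$. These are homogeneous polynomials of degree $L$ in $(f,g)$, so $w_Z$ is in the span of the degree-$L$ IV's. Where $g\ne0$,
$$E_0\{(f+g\tilde M)w_Z|X\}=g^{L+1}F(-f/g)>0,$$
because $L+1$ is even. Where $g=0$, the left side is $f^{L+1}$ times the leading coefficient of $F$, which is positive. Hence $E_0\{(f+g\tilde M)w_Z\}>0$ unless $f=g=0$, and RC($L$) holds.

Thus $L(\varepsilon)$ is finite, and $\limsup_{\varepsilon\to0}L(\varepsilon)/\ln^2(1/\varepsilon)\le2/\vartheta^2$. Letting $\vartheta\uparrow\pi\sqrt2$ completes the proof. $\blacksquare$
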